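# Optimal reinsurance under uncertain moral hazard

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer may let its claims grow in ways that the reinsurer can neither observe nor list. We solve the optimal reinsurance problem when the premium must cover the worst case over all such actions, lotteries included. The support of the claims is a bounded interval. The insurer has rank-dependent preferences and additive effort costs, and the ratio of its state weights to those of the premium principle is nondecreasing. If several actions are known, they satisfy a likelihood ratio condition.

Among all deterministic, continuous and non-negative indemnities, some optimal contract has a priority above which the insurer retains a share of each additional claim that is bounded away from zero. The share is determined by one scalar differential equation. Comonotonicity and a positive lower bound on the sensitivity of the retained risk, usually imposed as constraints, thus become conclusions. With linear utility and one known action, we obtain closed forms for the Conditional Value at Risk under the expected value premium, and for premiums that do not load sure payments. Under a non-degeneracy condition we also prove that the cost of moral hazard is asymptotic to an explicit multiple of the square root of the cost of diligence.

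**Key words.** Optimal Reinsurance, Moral Hazard, Unknown Actions, Rank-Dependent Preferences, Bang-Bang Solution.

**A.M.S. classification.** 91G05, 91B41, 91B43. **JEL classification.** G22, D81, D86.

## 1. Introduction

The theorems of Borch (1960) and Arrow (1963) recommend stop-loss reinsurance. Under that contract an insurer whose claims exceed the priority has no reason to contain them. Balbás, Balbás, Balbás and Heras (2015) responded by taking as decision variable the sensitivity $x$ of the retained risk to the total claims, and imposing $H\le x\le1$ for a given function $H$. They also let both parties be uncertain about the law of the claims. In their model the floor $H$ is exogenous and the priors do not react to the contract. This leaves open whether a floor is the right remedy, which floor should be used, and what it costs.

Much of the related literature also represents moral hazard by a constraint, usually the condition $0\le x\le 1$ associated with Huberman et al. (1983). Examples are Assa (2015) for distortion risk measures, Xu et al. (2019) and Liang et al. (2022) for rank-dependent utility, and Birghila et al. (2023) and Jiang et al. (2026) under ambiguity. Models with explicit hidden actions, such as Holmström (1979), Shavell (1979) and Crocker and Morgan (1998), assume that the seller knows what the buyer can do and at what cost.

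This paper treats moral hazard as the source of the reinsurer's uncertainty. The reinsurer knows some of the insurer's actions, including diligent claims handling. About the others it knows only that they cannot push claims below the diligent level. Its set of priors therefore depends on the contract.

The worst-case treatment of unknown actions is due to Carroll (2015), who proved that linear contracts are optimal for a risk-neutral agent with limited liability. Our Proposition 1 is his separation argument. See Walton and Carroll (2022) and Zuo (2026) for further linearity theorems, and Peng and Tang (2024) for random contracts, which we do not consider. The closest model is that of Antić (working paper), who bounds how unproductive the unknown technologies can be and obtains mixtures of debt and equity. Barron et al. (2020) study an expected utility agent who can add risk to the output.

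In those papers the agent's payoff is linear in the law of the outcome. This is why a separating hyperplane can itself be read as a contract. The Conditional Value at Risk (CVaR) and other rank-dependent criteria are not linear in the law, so separation yields only a multiplier and the contract remains to be found. The deviations that matter turn out to raise a whole block of claims, starting at or below the priority, to one common amount. We construct a contract that makes such a deviation marginal at every claim level, and we prove its optimality by a differential inequality. To our knowledge, this is the first solution of an insurance problem with unknown actions and rank-dependent preferences.

Section 2 states the model and its assumptions. Section 3 dualizes the premium. Section 4 contains the main result, Theorem 6. Section 5 gives explicit solutions, the square-root law, and a case in which the contract has a limit. Section 6 concludes.

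## 2. The optimal reinsurance problem

**2.1. Claims and contracts.** The set of states is $[0,1]$, with the Lebesgue measure as reference probability. Under diligent handling the total claims are $X(s)$, where $X$ is continuous and nondecreasing, $X(0)=0$ and $X(1)=M>0$. Every law with support $[0,M]$, with or without atoms, has such a quantile function. The distribution function $F$ satisfies
$$X(s)\le t\iff s\le F(t),\qquad X(F(t))=t .$$

A *regime* is a nondecreasing function $Z:[0,1]\to[0,M]$ with $Z\ge X$. The set of regimes is $\mathcal Z$. Their laws are exactly the laws on $[0,M]$ that stochastically dominate that of $X$.

A *contract* is a pair $(\pi,I)$ consisting of a premium $\pi\in\mathbb R$ and a continuous indemnity $I:[0,M]\to[0,\infty)$. When claims equal $t$, the insurer's outlay is
$$Y(t)=\pi+t-I(t).$$
If $I$ is Lipschitz, the *sensitivity* is $x=Y'=1-I'$. The contract is *comonotone* if, in addition, $I(0)=0$ and $0\le x\le1$. We do not require these properties.

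**2.2. The risk function and the premium principle.** The insurer evaluates losses with a functional $\rho$, and the reinsurer prices them with a functional $\Upsilon$.

**Assumption 1.** The functionals $\rho$ and $\Upsilon$ are real valued and monotone on the bounded measurable functions on $[0,1]$. There are a convex $v\in C^1(\mathbb R)$ with $v'>0$, and weights $\gamma\ge0$, $\eta>0$ with $\int_0^1\gamma=1$ and $\int_0^1\eta=1+\theta\ge1$, such that
$$\rho(U)=\int_0^1\gamma\,v(U)\,ds,\qquad \Upsilon(U)=\int_0^1\eta\,U\,ds\tag{1}$$
for nondecreasing $U$, and $\Upsilon(U)\ge\int_0^1\eta U\,ds$ for every $U$. The ratio $r=\gamma/\eta$ is nondecreasing on $(0,1)$.

It follows that
$$\bar r(a,p)=\int_a^p\gamma\,ds\Big/\int_a^p\eta\,ds,\qquad 0\le a<p\le1,$$
is nondecreasing in each argument.

**Remark 1.** The expected value premium principle is $\eta=1+\theta$. With it, Assumption 1 covers expected utility ($\gamma=1$), concave distortion risk measures with a continuous distortion ($v(t)=t$ and $\gamma$ nondecreasing), and their rank-dependent combinations (Quiggin, 1982; Yaari, 1987). Distortion premiums with a positive nondecreasing $\eta$ are covered if $r$ is nondecreasing. For them, the inequality on $\Upsilon$ is that of Hardy and Littlewood.

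Uncertainty about the states is also allowed. Balbás et al. (2015) use the priors whose density is bounded by a function $R\ge1$. Their robust CVaR at level $\mu$ of a loss $U$ equals
$$\max\Big\{\int_0^1 Uz\,ds;\ 0\le z\le \frac R{1-\mu},\ \int_0^1 z\,ds=1\Big\}.$$
This follows from their Theorem 2, since some convex combination of $(1-\mu)z$ and $R$ is a prior. Hence (1) holds with $\gamma=R/(1-\mu)$ on a final interval of states and $\gamma=0$ elsewhere. After normalization, their insurer minimizes a convex combination of this functional and the one with $\mu=0$. Assumption 1 then holds, for instance, if $R$ is nondecreasing and $\eta$ is constant. A constant $R$ gives the ordinary CVaR at level $1-(1-\mu)/R$. □

**2.3. The set of priors.** An *action* is a pair $(\sigma,c)$, where $\sigma$ is a finitely supported probability on $\mathcal Z$ and $c\ge0$ is a cost. The regime is drawn before the state. Risk and price are measured within each regime and then averaged. Thus the action costs $\mathbb E_\sigma\rho(Y(Z))+c$ to the insurer and $\mathbb E_\sigma\Upsilon(I(Z))$ to the reinsurer.

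The *known actions* yield regimes $X_0=X,X_1,\dots,X_n$ with certainty, at costs $c_0,\dots,c_n$.

**Assumption 2.** For each $i$ we have $c_i>0$, and there is a nondecreasing $\ell_i:(0,1)\to[0,\infty)$ such that
$$\int_0^1\gamma\,\varphi(X_i)\,ds=\int_0^1\ell_i\,\gamma\,\varphi(X)\,ds\quad\text{for every continuous }\varphi.\tag{2}$$

For $\gamma=1$ this is the monotone likelihood ratio property. For $n=0$ it only says that $c_0>0$. Both assumptions are in force throughout, except where stated.

The true *technology* may be any finite set of actions containing the known ones. The insurer learns it after signing, and then chooses a cheapest action. Its worst-case cost is
$$V(\pi,I)=\min_{i}\{\rho(Y(X_i))+c_i\}.$$
The lotteries that it may choose under some technology form the set
$$\mathcal P(\pi,I)=\{\sigma;\ \mathbb E_\sigma\rho(Y(Z))\le V(\pi,I)\}.$$
Indeed, the inequality is necessary because costs are non-negative. It is sufficient because $(\sigma,0)$ can be added to the known actions. So $\mathcal P(\pi,I)$ is the reinsurer's set of priors.

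**2.4. The global problem.** Each party applies the worst-case principle. The reinsurer requires a premium of at least
$$\Pi(\pi,I)=\sup\{\mathbb E_\sigma\Upsilon(I(Z));\ \sigma\in\mathcal P(\pi,I)\},$$
and the optimal reinsurance problem is
$$\text{Minimize } V(\pi,I)\quad\text{subject to}\quad \Pi(\pi,I)\le\pi.\tag{3}$$

## 3. Dual approach

For $\lambda\ge0$ put
$$L_\lambda(\pi,I)=\sup_{Z\in\mathcal Z}\{\Upsilon(I(Z))-\lambda\rho(Y(Z))\}.$$

**Proposition 1.** *Every contract satisfies $\Pi=\min_{\lambda\ge0}\{\lambda V+L_\lambda\}$.*

**Proof.** Clearly $\mathbb E_\sigma\Upsilon(I(Z))\le \lambda V+L_\lambda$ for $\sigma\in\mathcal P$ and $\lambda\geq0$. Now let
$$h(u)=\sup\{\mathbb E_\sigma\Upsilon(I(Z));\ \mathbb E_\sigma\rho(Y(Z))\le u\}.$$
This function is bounded, concave and nondecreasing on the half-line where the constraint can be met. Since all $c_i>0$, the point $V$ is interior to that half-line, and $h$ has a supergradient $\lambda\ge0$ there. For every regime,
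$$\Upsilon(I(Z))\le h(\rho(Y(Z)))\le\Pi+\lambda\big(\rho(Y(Z))-V\big).$$
Hence $\lambda V+L_\lambda\le\Pi$. □

Fix $\pi$ and $\lambda\ge0$, and define
$$\psi(s,t,j)=\eta(s)j+\lambda\gamma(s)\big[v(\pi+X(s))-v(\pi+t-j)\big].$$
Here $s$ is a state, $t$ is a claim amount and $j$ is the indemnity paid. Note that $\psi(s,X(s),j)\ge0$ for $j\ge0$. Also,
$$\psi(s,t,j')-\psi(s,t,j)=(j'-j)\big(\eta(s)+\lambda m\gamma(s)\big),\tag{4}$$
where $m$ is the mean of $v'$ between $\pi+t-j$ and $\pi+t-j'$. If $I$ and $Y$ are nondecreasing, then
$$\int_0^1\psi(s,Z,I(Z))\,ds=\Upsilon(I(Z))-\lambda\rho(Y(Z))+\lambda\rho(\pi+X).\tag{5}$$

For $a\le p$, the *block regime* $Z_{a,p}$ equals $X(p)$ on $[a,p]$ and $X$ elsewhere. With $j=I\circ X$, passing from $X$ to $Z_{a,p}$ increases the left side of (5) by
$$B(a,p)=\int_a^p\big[\psi(s,X(p),j(p))-\psi(s,X(s),j(s))\big]ds.\tag{6}$$

Suppose that $I$ is Lipschitz. For $a<F(t)$ define
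$$H_a(t)=\frac1{1+\lambda v'(Y(t))\,\bar r(a,F(t))},$$
$$f(t,a)=\int_a^{F(t)}\big[\eta(s)(1-x(t))-\lambda\gamma(s)v'(Y(t))x(t)\big]ds,$$
and put $f(t,F(t))=0$. Then $H_a(t)$ is nonincreasing in $a$, and
$$f(t,a)=\big(H_a(t)-x(t)\big)\int_a^{F(t)}\big[\eta+\lambda v'(Y(t))\gamma\big]ds.\tag{7}$$
Let $F_Z\le F$ be the distribution function of a regime $Z$. The states with $X(s)\le t<Z(s)$ form an interval with endpoints $F_Z(t)$ and $F(t)$. Fubini's theorem therefore gives
$$\int_0^1\big[\psi(s,Z,I(Z))-\psi(s,X,I(X))\big]ds=\int_0^Mf(t,F_Z(t))\,dt,\tag{8}$$
and in particular
$$B(a,p)=\int_{X(a)}^{X(p)}f(t,a)\,dt.\tag{9}$$

**Lemma 2.** *Suppose that $I$ is Lipschitz, $x\ge0$, and $B(a,p)\le0$ for all $a\le p$. Then (8) is non-positive for every regime.*

**Proof.** By uniform approximation from above, we may assume that $Z$ takes values in a grid $0=t_0<\dots<t_N=M$. Then $F_Z=a_i$ on $[t_{i-1},t_i)$, where
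$$0\le a_1\le\dots\le a_N,\qquad a_i\le F(t_{i-1}).$$
In the variables $e_i=\int_0^{a_i}\eta$ these constraints define a polytope. The derivative of $f(t,a_i)$ with respect to $e_i$ is $x(t)-1+\lambda v'(Y(t))x(t)r(a_i)$, which is nondecreasing. So the right side of (8) is convex on the polytope and is largest at a vertex.

Consider a maximal run $a_i=\dots=a_k$ at a vertex. Either $a_i=0$, and then $i=1$, or $a_i=F(t_{i-1})$. Otherwise the whole run could be moved in both directions. In both cases $X(a_i)=t_{i-1}$. By (9), the run contributes $B(a_i,F(t_k))\le0$. □

## 4. Balanced contracts and the bang-bang solution

For $p\in[0,1]$ and $j\ge0$ let
$$\Psi(p,j)=\max_{0\le a\le p}\int_a^p\psi(s,X(p),j)\,ds.\tag{10}$$
This continuous function depends on $\pi$ and $\lambda$, but not on the indemnity schedule.

**Definition 1.** The contract $(\pi,I)$ is *$\lambda$-balanced* if
$$K(p):=\int_0^p\psi\big(s,X(s),I(X(s))\big)\,ds=\Psi\big(p,I(X(p))\big),\qquad 0\le p\le1.\tag{11}$$

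By (6), an equivalent condition is
$$\max_{0\le a\le p}\{B(a,p)-K(a)\}=0,\qquad 0\le p\le 1.\tag{12}$$

**Lemma 3.** *Let $p>0$. Then $\Psi(p,\cdot)$ is an increasing bijection of $[0,\infty)$, and for $j>0$ every maximizer in (10) is smaller than $p$. The inverse $\Phi(p,k)$ is continuous on $(0,1]\times(0,\infty)$, and Lipschitz in $k$ on compact subsets.*

**Proof.** We have $\psi(s,X(p),0)\le0$ for $s\le p$, so $\Psi(p,0)=0$. Also, $\psi(s,X(p),j)\ge\eta(s)j$ whenever $X(p)-X(s)\le j$. Hence $\Psi(p,j)>0$ for $j>0$, which excludes $a=p$, and $\Psi(p,j)\to\infty$ as $j\to\infty$.

If $j'>j>0$ and $a$ is a maximizer at $(p,j)$, then (4) gives
$$\Psi(p,j')-\Psi(p,j)\ge(j'-j)\int_a^p\eta\,ds.$$
The maximizers have a closed graph, so the last integral is bounded away from zero on compact subsets of $(0,1]\times(0,\infty)$. The remaining assertions follow. □

**Lemma 4.** *Let $0\le p_0<1$ and let $j:(p_0,1]\to(0,\infty)$ be continuous. Suppose that $K(p)=\Psi(p,j(p))$ is locally absolutely continuous, with $K'(p)=\psi(p,X(p),j(p))$ almost everywhere. Let $A(p)$ be the set of maximizers in (10) at $(p,j(p))$.*

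*a) We have $j=I\circ X$ for a Lipschitz function $I$. For almost every $t\in(X(p_0),M)$, its sensitivity satisfies $x(t)=H_a(t)$ for every $a\in A(F(t))$.*

*b) $A(p)\subset[0,p_0]$ for all $p>p_0$, and $B(a,p)\le0$ whenever $p_0<a\le p$.*

**Proof.** Put $G(a,p)=\int_a^p\psi(s,X(p),j(p))\,ds-K(p)$. Then $G\le0$, with equality exactly when $a\in A(p)$.

a) Take $p_0<p<p'$ and $a<p$. Write $\Delta j=j(p')-j(p)$, $\Delta X=X(p')-X(p)$, $E_\eta=\int_a^p\eta$ and $E_\gamma=\int_a^p\gamma$. Then
$$G(a,p')-G(a,p)=(E_\eta+\lambda mE_\gamma)\Delta j-\lambda mE_\gamma\Delta X+B(p,p'),\tag{13}$$
where $m$ is the mean of $v'$ between the outlays at $p$ and $p'$. The left side is non-positive if $a\in A(p)$, and non-negative if $a\in A(p')$.

Restrict $p,p'$ to a compact subinterval of $(p_0,1]$. Maximizers stay uniformly away from the right endpoint there. So, for small $p'-p$, both choices of $a$ satisfy $a<p$ and $E_\eta\ge e$, for a constant $e>0$. Thus (13) gives
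$$|\Delta j|\le\Delta X+|B(p,p')|/e.$$
Let $\operatorname{osc}j$ be the oscillation of $j$ on $[p,p']$. By (6), for some constant $C$,
$$|B(p,p')|\le C(\operatorname{osc}j+\Delta X)\int_p^{p'}(\eta+\gamma)\,ds.\tag{14}$$
Apply both estimates to all subintervals of a sufficiently short interval $[p,p']$. We get $\operatorname{osc}j\le\Delta X+\frac12(\operatorname{osc}j+\Delta X)$, that is, $\operatorname{osc}j\le3\Delta X$. Adding over short intervals shows that $j=I\circ X$, where $I$ has Lipschitz constant at most $3$. By (14), $B(p,p')=o(\Delta X)$ as $p'-p\to0$.

Let $t$ be a point where $I$ is differentiable and $F$ is continuous, and let $a\in A(F(t))$. Use (13) for the pair $(F(t),F(t'))$ with $t'\downarrow t$, and for the pair $(F(t'),F(t))$ with $t'\uparrow t$. After division by $|t'-t|$, the two limits are opposite inequalities. Together they give
$$\big(E_\eta+\lambda v'(Y(t))E_\gamma\big)I'(t)=\lambda v'(Y(t))E_\gamma,$$
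with the integrals taken over $[a,F(t)]$. This says that $x(t)=H_a(t)$.

b) Fix $u\in(p_0,1]$. The set of $p\ge u$ for which $A(p)$ meets $[u,p]$ is closed. Suppose it is not empty. Take its least element $p$ and some $a\in A(p)\cap[u,p)$.

For $X(a)<t<X(p)$ we have $a<F(t)<p$, so $A(F(t))\subset[0,u)$. Part a) gives $x(t)\ge H_a(t)$ almost everywhere on this interval. By (7) and (9), $B(a,p)\le0$. But then $G(a,p)=B(a,p)-K(a)<0$, a contradiction.

Letting $u\downarrow p_0$ proves that $A(p)\subset[0,p_0]$. For any $a>p_0$ we now have $x\ge H_a$ almost everywhere on $(X(a),M)$, and hence $B(a,p)\le0$. □

**Theorem 5.** *Fix $\pi\in\mathbb R$ and $\lambda\ge0$.*

*a) For every $k\ge0$ there is a $\lambda$-balanced contract $(\pi,I)$ with $K(1)=k$.*

*b) If $(\pi,I)$ is $\lambda$-balanced, then $I$ is Lipschitz, $0<x\le1$, and*
$$L_\lambda(\pi,I)=\Upsilon(I(X))-\lambda\rho(Y(X))=K(1)-\lambda\rho(\pi+X).\tag{15}$$
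*Moreover, $(\pi-I(0),I-I(0))$ is comonotone and $\lambda$-balanced.*

*c) Let $(\pi,I)$ be comonotone and $\lambda$-balanced, with priority $d=\max\{t;\ I(t)=0\}$. Almost everywhere,*
$$x(t)=\begin{cases}1,&t<d,\\[4pt] H(t):=\dfrac1{1+\lambda v'(Y(t))\,\bar r(a(t),F(t))},&t>d,\end{cases}\tag{16}$$
*where $a(t)$ is any maximizer in (10) at $(F(t),I(t))$. For $t>d$ we have $a(t)\le F(d)$ and*
$$0<\frac1{1+\lambda v'(Y(M))\,\bar r(F(d),1)}\le H(t)<1.\tag{17}$$

*d) The contract in c) is uniquely determined by $\pi$, $\lambda$ and $d$.*

**Proof.** a) For $k=0$ take $I=0$. For $k>0$ solve, backwards from $p=1$, the equation
$$K'(p)=\psi\big(p,X(p),\Phi(p,K(p))\big),\qquad K(1)=k.\tag{18}$$
The right side is positive. On compact subsets of $(0,1]\times(0,\infty)$, its size and its Lipschitz constant in $K$ are at most a multiple of the integrable function $\eta+\gamma$. Carathéodory's existence, uniqueness and continuation theorems (Hale, 1980, Section I.5) therefore give a unique maximal solution on some interval $(p_0,1]$. Since it is increasing, either $p_0=0$ or $K(p_0+)=0$.

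Lemma 4 applies to $j(p)=\Phi(p,K(p))$. The resulting function $I$ extends continuously to $X(p_0)$, and $K(p_0+)=\Psi(p_0,I(X(p_0)))$. If $p_0=0$, this shows that $K(0+)=0$. If $p_0>0$, it shows that $I(X(p_0))=0$, and we put $I=0$ on $[0,X(p_0)]$. In both cases (11) holds.

b) The function $K$ is nondecreasing. Let $p_0=\max\{p;\ K(p)=0\}$. By Lemma 3, for $p>0$ we have $I(X(p))>0$ if and only if $p>p_0$. If $p_0=1$ then $I=0$. Otherwise Lemma 4 applies. In either case $I$ is Lipschitz and $0<x\le1$.

We have $B(a,p)\le0$ by (12) when $a\le p_0$, and by Lemma 4b when $a>p_0$. Lemma 2 and (5) now give (15).

If $I(0)>0$, then $p_0=0$. So $A(p)=\{0\}$ and $B(0,p)=0$ for all $p$. Subtracting $I(0)$ from both $\pi$ and $I$ leaves $Y$ and $B$ unchanged. The new function $K$ is non-negative and vanishes at $0$, so (12) still holds.

c) Here $p_0=F(d)$, and (16) and $a(t)\le F(d)$ follow from Lemma 4. The lower bound in (17) follows from the monotonicity of $v'$, $Y$ and $\bar r$. If $H(t)=1$ for some $t>d$, then $\lambda r=0$ on $(0,F(t))$. Hence $H=1$ on $(d,t)$ and $I(t)=0$, which is impossible.

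d) Consider two such contracts, with $d<M$. Their functions $K_1,K_2$ solve the differential equation in (18) on $(p_0,1]$, where $p_0=F(d)$. If they differ, uniqueness lets us assume that $K_1<K_2$ throughout that interval. Then $\Delta=(I_2-I_1)\circ X>0$ there.

Let $m(s)$ be the mean of $v'$ between $Y_1(X(s))$ and $Y_2(X(s))$. It is nondecreasing. Put $w=\eta+\lambda m\gamma$. Insert a maximizer $a\le p_0$ of the first contract in (10) for the second. By (4),
$$\int_{p_0}^p\Delta\,w\,ds=K_2(p)-K_1(p)\ge\Delta(p)\int_a^p\big(\eta+\lambda m(p)\gamma\big)ds\ge\Delta(p)\int_{p_0}^pw\,ds.$$
So the $w$-weighted mean of $\Delta$ over $[p_0,p]$ is nonincreasing in $p$. It tends to $\Delta(p_0)=0$ as $p\downarrow p_0$. This contradicts $\Delta>0$. □

We can now prove the main result.

**Theorem 6.** *Suppose that Assumptions 1 and 2 hold.*

*a) For every (3)-feasible contract $(\pi,I)$ there are $\lambda\ge0$ and a feasible, comonotone, $\lambda$-balanced contract $(\pi^*,I^*)$ with*
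$$\rho(Y^*(X_i))\le\rho(Y(X_i)),\qquad i=0,\dots,n.$$

*b) Problem (3) has a solution of this kind. Its sensitivity satisfies (16) and (17), where $d=M$ means no reinsurance. Its premium is*
$$\pi^*=\Upsilon(I^*(X))+\lambda\big[V(\pi^*,I^*)-\rho(Y^*(X))\big].\tag{19}$$

*c) Suppose also that every $\ell_i$ is positive, and that either $r$ is strictly increasing, or $r>0$ and $v$ is strictly convex. Then every solution of (3) has the same outlay function as a solution described in b).*

**Proof.** a) By Proposition 1, choose $\lambda\geq 0$ with $\lambda V(\pi,I)+L_\lambda(\pi,I)\le\pi$. Put
$$k=L_\lambda(\pi,I)+\lambda\rho(\pi+X).$$

*(i) A monotone outlay.* Let $\tau(t)$ be the largest minimizer of $Y$ on $[t,M]$. Put $\tilde Y=Y\circ\tau$ and $\tilde I(t)=\pi+t-\tilde Y(t)$. Then $\tau$ is nondecreasing, $\tilde Y$ is continuous and nondecreasing, and
$$\tilde Y\le Y,\qquad 0\le\tilde I\le I\circ\tau.$$
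If $Z$ is a regime, so is $\tau(Z)$. Assumption 1 therefore gives
$$\int_0^1\psi(s,Z,\tilde I(Z))\,ds\le\Upsilon\big(I(\tau(Z))\big)-\lambda\rho\big(Y(\tau(Z))\big)+\lambda\rho(\pi+X)\le k.$$
The choice $Z=X$ shows that $k\ge0$. Now choose $Z=Z_{a,p}$, discard the non-negative integral over $[0,a]$, and maximize over $a$. We obtain
$$\Psi\big(p,\tilde I(X(p))\big)\le\tilde K(p):=k-\int_p^1\psi(s,X,\tilde I(X))\,ds.\tag{20}$$

*(ii) Comparison with a balanced contract.* By Theorem 5a, take a $\lambda$-balanced contract $(\pi,I^\circ)$ with $K^\circ(1)=k$. Put
$$\delta(s)=\psi(s,X,I^\circ(X))-\psi(s,X,\tilde I(X)),\qquad T(p)=\int_p^1\delta\,ds=\tilde K(p)-K^\circ(p).$$
If $p>0$ and $T(p)<0$, then (11), (20) and Lemma 3 give $\tilde I(X(p))<I^\circ(X(p))$, so $\delta(p)>0$. Thus $T$ decreases on every interval where it is negative. Since $T$ is continuous and $T(1)=0$, we conclude that $T\ge0$ on $[0,1]$.

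*(iii) The insurer gains.* Let $m(s)$ be the mean of $v'$ between $\tilde Y(X(s))$ and $Y^\circ(X(s))$. Both endpoints are nondecreasing in $s$, hence so is $m$. Therefore
$$\omega_i=\frac{\ell_i\,r\,m}{1+\lambda r\,m}$$
is non-negative and nondecreasing. By (2), (4) and Fubini's theorem,
$$\rho(\tilde Y(X_i))-\rho(Y^\circ(X_i))=\int_0^1\omega_i\delta\,ds=\int_0^\infty\Big(\int_{\{\omega_i>u\}}\delta\,ds\Big)du\ge0,\tag{21}$$
because each inner integral is a value of $T$. As $\tilde Y\le Y$, we get $\rho(Y^\circ(X_i))\le\rho(Y(X_i))$.

*(iv) Feasibility.* By (15), $L_\lambda(\pi,I^\circ)=L_\lambda(\pi,I)$. By (iii), $V(\pi,I^\circ)\le V(\pi,I)$. Put $\pi^*=\pi-I^\circ(0)$ and $I^*=I^\circ-I^\circ(0)$. This leaves the outlay unchanged and lowers $L_\lambda$ by $(1+\theta)I^\circ(0)\ge I^\circ(0)$. Hence
$$\lambda V(\pi^*,I^*)+L_\lambda(\pi^*,I^*)\le\pi^*.\tag{22}$$
The new contract is feasible by Proposition 1. It is comonotone and $\lambda$-balanced by Theorem 5b.

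b) By a), it suffices to minimize over comonotone contracts. Those with $\pi>M$ are worse than the feasible contract $(0,0)$. So consider the triples $(\pi,I,\lambda)$ with $(\pi,I)$ comonotone, $\lambda\ge0$, and
$$\lambda V+L_\lambda\le\pi\le M.$$
Taking $Z=X_i$ for an index that attains $V$ shows that $\lambda V+L_\lambda\ge\lambda\min_ic_i$. So $\pi$ and $\lambda$ are bounded. By (1), $V$ and $L_\lambda$ are jointly continuous when indemnities carry the uniform norm. The set of triples is therefore compact by the Arzelà–Ascoli theorem, and $V$ attains its minimum on it.

Applying a) to a minimizer gives a balanced solution satisfying (22). If (22) were strict, a slightly smaller premium would be feasible and would lower $V$. So equality holds, and (15) turns it into (19).

c) Let $(\pi,I)$ be optimal in the proof of a). Then (21) vanishes for an index $i$ that attains $V(\pi,I)$. Under the additional hypotheses, $\omega_i(s)<\omega_i(s')$ whenever $X(s)<X(s')$, because $Y^\circ$ is strictly increasing.

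Suppose that $T(F(t))>0$ for some $t\in(0,M)$. Then $T>0$ on an interval $[F(t),s']$ with $X(s')>t$, and (21) is positive. Hence $T\circ F=0$ on $(0,M)$, so $\delta$ has zero integral over every interval $[F(t),F(t')]$. Since $\delta$ has the sign of $(I^\circ-\tilde I)(X)$, continuity gives $\tilde I=I^\circ$. Thus $\tilde Y$ is strictly increasing. This forces $\tau(t)=t$, and so $Y=\tilde Y=Y^*$. □

**Remark 2.** The sensitivity (16) has the bang-bang form of Balbás et al. (2015): it equals either $1$ or a floor $H$. The floor is now determined by the model. At $x(t)=H(t)$, a marginal increase of the block of claims from $a(t)$ to $F(t)$ costs the reinsurer exactly $\lambda$ times what it costs the insurer.

By Theorem 5d, the search over all continuous indemnities reduces to three numbers $\pi,\lambda,d$, linked by (19). If $n=0$, that equation reads $\pi^*=\Upsilon(I^*(X))+\lambda c_0$. □

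## 5. Explicit solutions and the cost of moral hazard

**5.1. Expected utility.** When $r$ is constant, the maximizer $a(t)$ disappears from (16).

**Corollary 7.** *Let $\rho(U)=\mathbb E\,v(U)$ and $\Upsilon(U)=(1+\theta)\mathbb E\,U$. For some $d\in[0,M]$ and $\lambda\ge0$, Problem (3) is solved by a contract with $I=0$ on $[0,d]$ and*
$$(1+\theta)I(t)=\lambda\big[v(\pi+t-I(t))-v(\pi+d)\big],\qquad t\ge d.$$

**Proof.** Above $d$, (16) says that $(1+\theta)I'=\lambda(v\circ Y)'$. Integrate from $d$. □

The affine relation between one party's payment and the other party's utility is the expected utility counterpart of Carroll's linear contract, and we do not claim that idea as new. In this case the lotteries of Section 2.3 are redundant, since a mixture of laws dominating that of $X$ is again such a law.

**5.2. Risk measures.** For the rest of this section, $v(t)=t$, $n=0$ and $c=c_0$. For a comonotone contract put
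$$D(t)=\int_{F(t)}^1(\gamma-\eta)\,ds,\qquad\Gamma_\lambda(x)=\sup_{Z\in\mathcal Z}\int_0^Mf(t,F_Z(t))\,dt\ge0.$$
Proposition 1 and (8) give $\Pi=\min_\lambda\{\Upsilon(I(X))+\lambda c+\Gamma_\lambda(x)\}$, which does not depend on $\pi$. The optimal value of (3) is therefore $c+C(c)$, where
$$C(c)=\min_{\lambda\ge0,\ 0\le x\le1}\Big\{\rho(X)-\int_0^M(1-x)D\,dt+\lambda c+\Gamma_\lambda(x)\Big\}.\tag{23}$$
If diligence could be enforced, the last two terms would be absent. The minimum over comonotone contracts would then be $C_0=\rho(X)-\int_0^MD^+dt$.

Let $N:(X(a),M)\to[0,1]$ be nonincreasing. Averaging (9) over the level sets of $N$ gives
$$\Gamma_\lambda(x)\ge\int_{X(a)}^MN(t)f(t,a)\,dt.\tag{24}$$

**Theorem 8.** *Let $v(t)=t$ and $n=0$. Suppose that one of the following holds.*

*a) $\theta=0$.*

*b) $\eta=1+\theta$ and $\gamma=\mathbf 1_{(\mu,1]}/(1-\mu)$, the CVaR weight, where $0<\mu<1$ and $(1+\theta)(1-\mu)\le1$.*

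*Put $r_0(t)=\bar r(0,F(t))$. If $c\ge\int_0^MDr_0\,dt$, it is optimal to buy no reinsurance. Otherwise an optimal sensitivity is*
$$x^*(t)=\frac1{1+\lambda r_0(t)},$$
*where $\lambda>0$ is the unique root of*
$$\int_0^M\frac{D\,r_0}{(1+\lambda r_0)^2}\,dt=c.$$

**Proof.** Fix $\lambda$ and put $W(t)=\int_0^{F(t)}(\eta+\lambda\gamma)\,ds$. We first find a nonincreasing $N$ with values in $[0,1]$ such that $NW\ge D$, with equality where $r_0>0$.

In case a), $D(t)=\int_0^{F(t)}(\eta-\gamma)\,ds$ and $r_0\le1$. So $N=(1-r_0)/(1+\lambda r_0)$ works.

In case b), take $N=D/W$ where $F\ge\mu$, and $N=1-\theta/((1+\theta)\mu)$ elsewhere. The first expression is non-negative and nonincreasing in $F$, and it equals the second at $F=\mu$. Where $F<\mu$,
$$NW=(1+\theta)F-\theta F/\mu\ge(1+\theta)F-\theta=D.$$

By (7) and (24), and since $H_0=1$ where $r_0=0$,
$$\Gamma_\lambda(x)-\int_0^M(1-x)D\ge\int_0^M(1-x)(NW-D)-\int_0^MNW(1-H_0)\ge-\int_0^MD(1-H_0).$$
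The choice $x=H_0$ attains this bound, because it makes $f\le0$ and hence $\Gamma_\lambda=0$. It remains to minimize
$$\lambda c-\int_0^M\frac{\lambda Dr_0}{1+\lambda r_0}\,dt$$
over $\lambda\geq0$. This function is convex because $Dr_0\ge0$. Differentiation gives the result. □

**Remark 3.** In case b), when reinsurance is bought,
$$x^*(t)=\Big[1+\frac{\lambda\,(F(t)-\mu)^+}{(1+\theta)(1-\mu)F(t)}\Big]^{-1}.$$
The priority is the Value at Risk $X(\mu)$, however small $c$ is. Without moral hazard it would be $X(\theta/(1+\theta))$. A CVaR insurer ignores claims inflation below its Value at Risk, and the layer between these two amounts is no longer reinsured. By Remark 1, the formula also covers the robust CVaR with constant $R$. □

If the insurer gives some weight to the states near the classical priority, the loss vanishes with $c$, but at a slower rate than $c$.

**Theorem 9.** *Let $v(t)=t$, $n=0$ and $\theta>0$, and suppose that $r>1$ somewhere. Let $a_0$ be the unique zero in $(0,1)$ of $p\mapsto\int_p^1(\gamma-\eta)\,ds$, and put $d_0=X(a_0)$. Suppose that $X$ has no atom at $d_0$, and that $r(a)>0$ for some $a<a_0$. Then*
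$$\lim_{c\downarrow0}\frac{C(c)-C_0}{\sqrt c}=2\sqrt\kappa,\qquad\kappa=\int_{d_0}^M\frac{D(t)}{\bar r(a_0,F(t))}\,dt\in(0,\infty).$$

**Proof.** The function defining $a_0$ is concave in the variable $\int_0^p\eta$. It equals $-\theta$ at $p=0$, vanishes at $p=1$, and is positive just before $1$. So $a_0$ is well defined. Moreover $0<d_0<M$, with $D<0$ on $(0,d_0)$ and $D>0$ on $(d_0,M)$.

*Lower bound.* For $t>d_0$ we have $D(t)=\int_{a_0}^{F(t)}(\eta-\gamma)\,ds$. Write $\bar r=\bar r(a_0,F(t))$. Apply (24) with $a=a_0$ and $N=(1-\bar r)/(1+\lambda\bar r)$. By (7),
$$\Gamma_\lambda(x)\ge\int_{d_0}^MD\,(H_{a_0}-x)\,dt.$$
So the objective in (23) exceeds $C_0$ by at least
$$\lambda c+\int_{d_0}^M\frac{D}{1+\lambda\bar r}\,dt\ \ge\ \lambda c+\frac{\kappa}{\lambda+1/r(a_0)}\ \ge\ 2\sqrt{\kappa c}-\frac c{r(a_0)}.$$

*Upper bound.* Fix $a_1<a_0$ with $r(a_1)>0$. Let $x=1$ on $(0,d_0)$ and $x=H_{a_1}$ on $(d_0,M)$. By (7) and (9), $B(a,p)\le0$ if $a\ge a_1$ or $X(p)\le d_0$. In the remaining case,
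$$B(a,p)\le(1+\theta)M-\lambda\int_{X(a_1)}^{d_0}\int_{a_1}^{F(t)}\gamma\,ds\,dt.$$
There is no atom at $d_0$, so $X(a_1)<d_0$ and the double integral is positive. Hence, for all large $\lambda$, Lemma 2 gives $\Gamma_\lambda(x)=0$, and
$$C(c)-C_0\le\lambda c+\frac{\kappa_1}\lambda,\qquad\kappa_1=\int_{d_0}^M\frac{D(t)}{\bar r(a_1,F(t))}\,dt.$$
Take $\lambda=\sqrt{\kappa_1/c}$ and let $c\downarrow0$. Finally, $\kappa_1\to\kappa$ as $a_1\uparrow a_0$, by dominated convergence. □

**Remark 4.** Under the hypotheses of Theorem 9, stop-loss contracts are not even asymptotically optimal. For a stop-loss contract with priority $d$ and any $\lambda$,
$$\Gamma_\lambda\ge B(F(d),1)=\int_{F(d)}^1\eta\,(M-X)\,ds.$$
This is bounded away from zero for $d\le(d_0+M)/2$. For larger $d$, the forgone gain $\int_{d_0}^dD\,dt$ is bounded away from zero. So every stop-loss contract exceeds $C_0$ by at least a positive constant independent of $c$. □

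**5.3. Contracts with a limit.** A reinsurer that is more uncertain than the insurer may charge more for the far tail than the insurer would pay. Then $r$ need not be monotone. Proposition 1 and the identities (5)–(9) do not use that monotonicity, so (23) still describes the problem restricted to comonotone contracts.

**Proposition 10.** *Let $v(t)=t$ and $n=0$. Replace the monotonicity of $r$ by the following condition. For some $p_1\in(0,1)$ with $M_1=X(p_1)>0$ and $\int_0^{p_1}\gamma>0$, the ratio $r$ is nondecreasing on $(0,p_1)$, and*
$$\int_p^1(\gamma-\eta)\,ds\le0\quad\text{for }p\ge p_1,\quad\text{with equality at }p_1.$$
*Then (23) has a solution with $x=1$ on $(M_1,M)$. On $(0,M_1)$ it has the form (16) for the model restricted to the states $[0,p_1]$.*

**Proof.** We have $D\le0$ on $(M_1,M)$, and $f$ decreases when $x$ increases. So setting $x=1$ on that interval does not raise the objective. Then $f\le0$ there, and $\Gamma_\lambda$ may be computed over the regimes with $F_Z=F$ on $[M_1,M]$. These are the regimes of the restricted model, extended by $X$.

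For $t<M_1$ we have $F(t)<p_1$ and $D(t)=\int_{F(t)}^{p_1}(\gamma-\eta)\,ds$. Up to an additive constant, the objective is therefore that of the restricted model. Rescale its states to $[0,1]$, and divide its weights and $c$ by $\int_0^{p_1}\gamma$. Since $\int_0^{p_1}(\eta-\gamma)\,ds=\theta\ge0$, the functionals given by the integrals in (1) satisfy Assumption 1. Theorem 6 applies. □

The contract now has a priority, a shared layer, and an upper end $M_1$ that does not depend on $c$.

## 6. Conclusions

When the reinsurer does not know how the insurer might let claims grow, a positive floor on the sensitivity of the retained risk need not be imposed. Under Assumptions 1 and 2, a contract with such a floor is optimal among all continuous non-negative indemnities, and the floor is obtained from the scalar equation (18). Theorem 8 gives it in closed form for two standard cases. Theorem 9 gives the exact asymptotic cost of moral hazard when diligence is cheap.

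Several restrictions matter. Contracts are deterministic and effort costs are additive. The ratio $r$ is monotone, apart from the case in Proposition 10. Unknown actions may be lotteries over regimes. If such lotteries are excluded, our contracts remain feasible, but we have proved their optimality only in the setting of Corollary 7.

## References

Antić, N. Contracting with unknown technologies. Working paper, Northwestern University.

Arrow, K.J., 1963. Uncertainty and the welfare economics of medical care. *American Economic Review* 53, 941–973.

Assa, H., 2015. On optimal reinsurance policy with distortion risk measures and premiums. *Insurance: Mathematics and Economics* 61, 70–75.

Balbás, A., B. Balbás, R. Balbás and A. Heras, 2015. Optimal reinsurance under risk and uncertainty. *Insurance: Mathematics and Economics* 60, 61–74.

Barron, D., G. Georgiadis and J. Swinkels, 2020. Optimal contracts with a risk-taking agent. *Theoretical Economics* 15, 715–761.

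Birghila, C., T.J. Boonen and M. Ghossoub, 2023. Optimal insurance under maxmin expected utility. *Finance and Stochastics* 27, 467–501.

Borch, K., 1960. An attempt to determine the optimum amount of stop loss reinsurance. *Transactions of the 16th International Congress of Actuaries* I, 597–610.

Carroll, G., 2015. Robustness and linear contracts. *American Economic Review* 105, 536–563.

Crocker, K.J. and J. Morgan, 1998. Is honesty the best policy? Curtailing insurance fraud through optimal incentive contracts. *Journal of Political Economy* 106, 355–375.

Hale, J.K., 1980. *Ordinary Differential Equations*, 2nd edition. Krieger.

Holmström, B., 1979. Moral hazard and observability. *Bell Journal of Economics* 10, 74–91.

Huberman, G., D. Mayers and C.W. Smith, 1983. Optimal insurance policy indemnity schedules. *Bell Journal of Economics* 14, 415–426.

Jiang, W., Q. Zhang and Y. Zhang, 2026. Distributionally robust insurance under Bregman-Wasserstein divergence. arXiv:2604.27837.

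Liang, X., R. Wang and V.R. Young, 2022. Optimal insurance to maximize RDEU under a distortion-deviation premium principle. *Insurance: Mathematics and Economics* 104, 35–59.

Peng, B. and Z.G. Tang, 2024. Optimal robust contract design. arXiv:2406.11528.

Quiggin, J., 1982. A theory of anticipated utility. *Journal of Economic Behavior and Organization* 3, 323–343.

Shavell, S., 1979. On moral hazard and insurance. *Quarterly Journal of Economics* 93, 541–562.

Walton, D. and G. Carroll, 2022. A general framework for robust contracting models. *Econometrica* 90, 2129–2159.

Xu, Z.Q., X.Y. Zhou and S.C. Zhuang, 2019. Optimal insurance under rank-dependent utility and incentive compatibility. *Mathematical Finance* 29, 659–692.

Yaari, M.E., 1987. The dual theory of choice under risk. *Econometrica* 55, 95–115.

Zuo, S., 2026. Distributional robustness of linear contracts. arXiv:2604.24732.
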